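# Inscribed Boxes Are Worst-Case Optimal among Subexponential Models of Reserve Deliverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing capacity that is traded across zones must be deliverable under every activation pattern. The exact model of this requirement is exponentially large, and Madani, Ruan and Papavasiliou have proposed a compact inner approximation, IBME. We ask how much better any other inner approximation can be. We use their market model: upward reserve, no supply costs, and procured supply equal to accepted demand. If $m$ zones bid for reserve, IBME obtains at least $1/m$ of the optimal welfare. We construct DC networks of size polynomial in $m$ on which every linear inner approximation that is fixed before the bids, and guarantees more than $(1+\varepsilon)/m$, needs $2^{m-o(m)}$ inequalities. Since $2^m$ scenarios give the exact optimum, both the ratio and the exponent are sharp. We also obtain an exponential lower bound for semidefinite models, and NP-hardness at the same ratio for algorithms that see the bids. The threshold disappears if surplus supply may be procured. The worst-case linear size needed for a fraction $\alpha$ of the welfare is then $2^{\Theta(\alpha m)}$, up to polynomial terms.

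## 1. Introduction

### 1.1 Context and Contributions

System Operators buy reserves a day ahead without knowing which of them will be activated. In a meshed grid, one exchange may be feasible only because another relieves a congested line. European operators therefore require that the accepted reserve demands can be served in every combination.

Madani, Ruan and Papavasiliou (2026), henceforth MRP, formulate this requirement as a stochastic program $SP$ with exponentially many scenarios. They also give a general method for building inner approximations. Their best compact model, $IBME$, inscribes boxes in the space of multilateral exchanges. It captures over 97% of the value of cross-zonal trade in eight of their ten test instances. MRP show by an example that $IBME$ is not exact. They leave less conservative models and scalable exact algorithms for future work.

Van Caelenberg, Stratigakos and Spyrou (2026a, 2026b) treat deliverability by adaptive robust optimization. In that language, $IBME$ is a linear recourse rule (Ben-Tal et al., 2004). The limits of such rules are studied by Bertsimas and Goyal (2012) and Leclère (2026). The result closest in spirit to ours is due to El Housni and Goyal (2021), who show that affine rules match the hardness of approximation for covering problems with budgeted uncertainty. That result rests on a complexity assumption and concerns a different problem.

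Unconditional bounds on the size of formulations come from the theory of extended formulations (Yannakakis, 1991; Fiorini et al., 2015; Braun et al., 2015). To our knowledge, no such bound has been published for reserve deliverability.

In this paper we determine how far the worst-case welfare of $IBME$ can be improved. The table gives the answer for linear models, fixed before the bids are known, when $m$ zones bid for reserve. Sizes are worst-case over DC networks, up to terms polynomial in the network size, and $\varepsilon>0$ is fixed.

| Market rule | Guaranteed share of welfare | Inequalities needed |
|---|---|---|
| Supply equals demand (MRP) | $1/m$ | polynomial ($IBME$) |
| Supply equals demand (MRP) | any share in $((1+\varepsilon)/m,\,1]$ | $2^{m-o(m)}$ |
| Surplus supply allowed | $\alpha$ | $2^{\Theta(\alpha m)}$ |

One might expect that handling importers in pairs or triples would double or triple the guarantee. The second row excludes this. Rejecting some demand forces the market to reject an equal amount of supply, and the remaining demands may need that supply when only some of them are activated.

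Section 2 fixes the model and proves the $1/m$ guarantee.

Section 3 contains the main construction. It turns a family of Boolean formulas into a network on which an improvement over $1/m$ yields a small factorization of an associated matrix.

Section 4 derives the bound $2^{m-o(m)}$. It also shows that smaller linear models can miss almost all of the value of cross-zonal trade.

Section 5 treats semidefinite models, using a recent theorem of Pelleriti and Pokutta (2026). It then treats algorithms that adapt to the bids, such as column generation, under standard complexity assumptions.

Section 6 proves the last row of the table, and Section 7 concludes.

## 2. Reserve Deliverability and Its Inner Approximations

### 2.1 Base Model, Notation and Terminology

Let $N$ be the set of zones. There are $K$ critical network elements, with matrix of power transfer distribution factors $\Psi$ and remaining margins $F\ge0$. The flow-based domain is
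$$P=\{x\in\mathbb R^N:\ \mathbf 1^\top x=0,\ \Psi x\le F\}.$$
We write $x_+$ and $x_-$ for the positive and negative parts of a vector, and $x(T)=\sum_{z\in T}x_z$. Logarithms are in base 2.

Let $S,Q\in\mathbb R^N_+$ be the procured supply and the accepted demand. For $T\subseteq N$, let $Q_T$ be $Q$ with its entries outside $T$ set to zero. The pair $(S,Q)$ is *deliverable* if, for every scenario $T$, some $y$ with $0\le y\le S$ satisfies $y-Q_T\in P$. Put
$$X^+=\{S-Q:\ (S,Q)\text{ deliverable}\},\qquad X=\{x\in X^+:\ \mathbf 1^\top x=0\}.$$
For $x\in X$, the scenario $T=N$ forces $y=S$, so $X\subseteq P$. Thus $X$ is the set $Proj_{nr}(XSP)$ of MRP.

An *order book* consists of a supply capacity for each zone and of demand bids, each with a zone, a quantity and a nonnegative value. For $Y\subseteq\mathbb R^N$, the welfare $W(Y)$ is the supremum of the value of the accepted demand subject to $S-Q\in Y$. With $W_0=W(\{0\})$, the *cross-zonal value capture* of MRP is
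$$U(Y)=\frac{W(Y)-W_0}{W(X)-W_0}.$$

**Definition 1 (Models and Their Size).** A *model* is a convex set $Y$ with $0\in Y\subseteq X$. It may depend on the network in any way, but not on the order book. Its *linear size* is the least number of inequalities of a polyhedron that projects onto $Y$. Its *semidefinite size* is the least order of a linear matrix inequality whose solution set projects onto $Y$. Variables and equations are not counted.

By the finite reformulation of MRP, $IBME$ has linear size $O(|N|(|N|+K))$.

We use the factorization theorem (Yannakakis, 1991; Gouveia et al., 2013) in the following form. Suppose that $Y$ has linear size $\rho$, that the points $x^i$ lie in $Y$, and that the affine functions $\ell_j$ are nonnegative on $Y$. Then the matrix $(\ell_j(x^i))$ has nonnegative rank at most $\rho+1$. The same holds for semidefinite size and positive semidefinite (psd) rank. Both ranks are subadditive and are unchanged by positive scaling of rows. The psd rank never exceeds the nonnegative rank.

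The next lemma shows that deliverability depends only on $S-Q$. It extends the Netting and Shifting Lemmas of MRP to unbalanced positions.

**Lemma 1 (Price Lemma).** *The pair $(S,Q)$ is deliverable if and only if*
$$\pi_+^\top(S-Q)+\lambda^\top F\ge0\quad\text{for all }\lambda\ge0,\ \mu\in\mathbb R,\quad\text{where }\pi=\mu\mathbf 1-\Psi^\top\lambda.$$

*Proof.* By Farkas' lemma, scenario $T$ is feasible if and only if, for all $\lambda\ge0$ and $\mu$,
$$0\le\max_{0\le y\le S}\pi^\top(y-Q_T)+\lambda^\top F=\pi_+^\top S-\pi^\top Q_T+\lambda^\top F.$$
The right-hand side is smallest for $T=\{z:\pi_z>0\}$. ∎

We record two consequences.

**(A)** Let $x\in X^+$ satisfy $x\le0$ on a set $D$, and let $T\subseteq D$. Then some $\hat x\in P$ equals $x$ on $T$, vanishes on $D\setminus T$, and is at most $x$ outside $D$. To see this, take $(S,Q)=(x_+,x_-)$ and the scenario $T\cup(N\setminus D)$. We call $\hat x$ a *response* to $T$.

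**(B)** The set $X_B^+=\{x\in X^+:\ x\ge0\text{ outside }B\}$ has linear size $O(2^{|B|}(|N|+K))$. Indeed, $Q$ can be taken to vanish outside $B$, and then only the scenarios $T\subseteq B$ matter. In particular, if all demand bids lie in a given set $D$ of $m$ zones, the model $X\cap X_D^+$ is exact and has linear size $O(2^m(|N|+K))$.

### 2.2 The Guarantee of IBME

The model $IBME$ consists of the finite sums $\sum_i x^i$ of balanced vectors, each with at most one negative entry, such that $\sum_i(\Psi x^i)_+\le F$.

**Proposition 1.** *If at most $m$ zones have demand bids, then $W(IBME)\ge W(X)/m$.*

*Proof.* Let $(S,Q)$ be optimal for $X$. It is deliverable by Lemma 1. Some zone $j$ accounts for at least $1/m$ of the welfare. Let $y$ serve the scenario $\{j\}$. Accept only the demand $Q_{\{j\}}$, and procure the supply $y$. The resulting position lies in $P$ and can be negative only at $j$. Since $F\ge0$, it belongs to $IBME$. ∎

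## 3. A General Lower Bound Theorem

We first note that any linear constraints can be imposed by a physical grid. A *DC network* is a connected graph with positive susceptances. Each zone is one bus, and the other buses have no injections.

**Lemma 2 (Realization Lemma).** *Given $K$ linear inequalities on $\mathbb R^N$ with positive right-hand sides, one can construct in polynomial time a DC network with $|N|+2K$ buses whose flow-based domain is the set of their balanced solutions. Its critical elements are $K$ lines, each with a positive margin in one direction. The ratios between its susceptances are polynomially bounded in $|N|$ and $K$.*

*Proof.* See Appendix A. ∎

### 3.1 The Network

A *term* is a conjunction of literals in the Boolean variables $\sigma_1,\dots,\sigma_n$. We write $\sigma\models R$ if $\sigma$ satisfies the term $R$. Fix a list $\mathcal R$ of terms and an integer $\theta$ with $1\le\theta\le|\mathcal R|$. For a sublist $\mathcal A$, let $\#_{\mathcal A}(\sigma)$ be the number of its terms that $\sigma$ satisfies. Call $\mathcal A$ *valid* if $\#_{\mathcal A}(\sigma)\ge\theta$ for all $\sigma$.

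Fix $m\ge n+3$ and $\varepsilon,\gamma\in(0,1]$, and put
$$p=\lceil\log m\rceil,\qquad L=pm+n+2+|\mathcal R|,\qquad\delta=\frac{\varepsilon\gamma}{16m^2|\mathcal R|}.$$

There is a set $D$ of $m$ demand zones, including zones named $0,1,\dots,n,a,b$. Give the zones of $D$ distinct $p$-bit labels. Each bit splits $D$ into two parts. Let $\mathcal G$ be the list of these $2p$ parts.

The other zones are $v_G$ for $G\in\mathcal G$, $u_i$ for $0\le i\le n$, $w_R$ for $R\in\mathcal R$, a zone $c$, and a zone $*$. The name of such a zone also denotes its injection. For $j\in D$, let $\xi_j$ be the withdrawal at $j$ divided by $L$. Define the linear forms
$$h=\sum_{G\in\mathcal G}\bigl(\xi(G)-v_G\bigr),\qquad g_i=\xi_a+\xi_i-u_i\quad(0\le i\le n).$$
The network is obtained from Lemma 2 with the following constraints:

$$
\begin{aligned}
&\xi(G)-m\,\xi(D\setminus G)\le v_G+\delta&&G\in\mathcal G&&\text{(H1)}\\
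&\xi(D)\le1+(m-1)c+h&&&&\text{(H2)}\\
&g_i\le c+\delta&&0\le i\le n&&\text{(H3)}\\
&c\le g_i+h+\delta&&0\le i\le n&&\text{(H4)}\\
&w_R\le c+\delta&&R\in\mathcal R&&\text{(H5)}\\
&w_R\le\xi_i+\delta&&R\text{ requires }\sigma_i=1&&\text{(H6)}\\
&w_R\le c-g_i+\xi_b+\delta&&R\text{ requires }\sigma_i=0&&\text{(H7)}\\
&\theta c\le\textstyle\sum_Rw_R+\delta&&&&\text{(H8)}
\end{aligned}
$$

The form $h$ distinguishes procurement from partial activation. It cannot be appreciably positive at the procurement stage, but it can be large in real time. By (H2), a procured volume appreciably above 1 therefore requires exports from $c$. The remaining constraints allow such exports only if the zones $w_R$ that hold supply form a valid list.

**Lemma 3 (Valid Lists Are Deliverable).** *If $\mathcal A$ is valid, then $X$ contains the position $x^*_{\mathcal A}$ given by $\xi=\mathbf 1$, $v_G=|G|$, $u_i=c=1$ and $w_R=\mathbf 1[R\in\mathcal A]$, with zone $*$ closing the balance.*

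*Proof.* We serve each scenario $T\subseteq D$, in which $\xi$ is the indicator vector of $T$. In all cases we set $u_i=\max(\xi_a,\xi_i)$, so that $g_i=\xi_a\xi_i$.

For $T=D$ we use $x^*_{\mathcal A}$ itself. Then $h=0$ and $g_i=c=\xi_b=1$. All constraints hold, (H8) because $|\mathcal A|\ge\theta$.

For $T\ne D$, set $v_G=|T|$ if $T\subseteq G$, and $v_G=0$ otherwise. Then (H1) holds. Moreover, $h$ equals $|T|$ times the number of bits that are not constant on $T$. There are two cases.

- If $|T|\le1$, set $c=0$ and $w=0$. Then $h=0$ and $g=0$, and (H2)–(H8) hold.
- If $2\le|T|<m$, then $h\ge|T|$, because the labels are distinct. Put $\sigma=(\xi_1,\dots,\xi_n)$. Set $c=1$ and $w_R=\mathbf 1[R\in\mathcal A,\ \sigma\models R]$. Constraints (H2)–(H6) are immediate. In (H7), either $w_R=0$ or $g_i=0$. Constraint (H8) holds because $\mathcal A$ is valid.

These injections lie between zero and their values in $x^*_{\mathcal A}$, and their sum is at most $L$. For $0<|T|<m$, zone $*$ therefore injects between $0$ and $L(m-1)$, whereas it injects at least $L(m-1)$ in $x^*_{\mathcal A}$. For $T=\emptyset$ it injects nothing. ∎

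From now on, a bar denotes the value of a quantity at the procured position $x$.

**Lemma 4 (Valid Inequalities).** *If $x\in X$ and $x\le0$ on $D$, then*
$$\bar\xi(D)\le1+(m-1)\bar c+2m\delta,\tag{V1}$$
$$\ell_\sigma(x):=\sum_{R:\,\sigma\models R}\bar w_R-\theta\bar c+7m|\mathcal R|\delta\ \ge\ 0\qquad\text{for all }\sigma.\tag{V2}$$

*Proof.* Apply (H1) to a response to the scenario $G$, as given by (A). This yields $\bar\xi(G)\le\bar v_G+\delta$. Summing over $G$ gives $\bar h\le2p\delta\le2m\delta$. Since $x\in P$, constraint (H2) gives (V1), and (H4) gives
$$\bar g_i\ge\bar c-(2m+1)\delta\qquad(0\le i\le n).$$

Now take a response to $T=\{a,0\}\cup\{i:\sigma_i=1\}$. In this response $\xi_b=0$, $c\le\bar c$ and $w_R\le\bar w_R$. For $i\in T\setminus\{a\}$ we have $g_i\ge\bar g_i$, because $u_i\le\bar u_i$. Constraint (H3) for $i=0$ then gives $c\ge\bar c-3m\delta$.

Let $R$ be a term that $\sigma$ falsifies. If $R$ requires $\sigma_i=1$ for some $i\notin T$, then (H6) gives $w_R\le\delta$. Otherwise it requires $\sigma_i=0$ for some $i\in T$, and (H7) gives $w_R\le\bar c-\bar g_i+\delta\le3m\delta$. Constraint (H8) now implies
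$$\theta(\bar c-3m\delta)\le\sum_{R:\,\sigma\models R}\bar w_R+3m|\mathcal R|\delta+\delta.$$
As $\theta\le|\mathcal R|$, (V2) follows. ∎

### 3.2 From Welfare to Matrix Factorizations

Each sublist $\mathcal A$ defines two order books.

In $B_{\mathcal A}$, every zone of $D$ bids for $L$ MW at value $1/L$ per MW. Every other zone offers its entry of the vector $x^*_{\mathcal A}$. Welfare equals $\bar\xi(D)$. If $\mathcal A$ is valid, then $W(X)=m$ by Lemma 3.

The book $B'_{\mathcal A}$ differs in two ways. The bids in $D\setminus\{a,0\}$ have value zero, and zone $u_0$ has a demand bid for 1 MW at value 1. Here $W_0=1$, and $W(X)\ge2$ if $\mathcal A$ is valid. The demand accepted at $u_0$ is at most $1-\bar u_0$. By (H3), welfare is therefore at most
$$1+\bar g_0\le1+\bar c+\delta.\tag{V3}$$

**Theorem 1.** *Let $\mathcal F$ be a family of valid lists, and let*
$$M(\mathcal A,\sigma)=\#_{\mathcal A}(\sigma)-\theta+\gamma\qquad(\mathcal A\in\mathcal F,\ \sigma\in\{0,1\}^n).$$
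*Let $Y$ be a model for the network (H1)–(H8) of linear size less than $\operatorname{rank}_+M-m-|\mathcal R|-2$. Then, for some $\mathcal A\in\mathcal F$,*
$$W(Y)\le\frac{1+\varepsilon}{m}\,W(X)\ \text{ on }B_{\mathcal A},\qquad U(Y)\le\varepsilon\ \text{ on }B'_{\mathcal A}.$$
*The same holds with semidefinite size and psd rank.*

*Proof.* Let $\rho$ be the size of $Y$. Suppose that one of the two conclusions fails for every $\mathcal A\in\mathcal F$. Then $W(Y)>1+\varepsilon$ on one of the two books. By (V1) or (V3), there is a point $x^{\mathcal A}\in Y$ such that
$$x^{\mathcal A}\le0\text{ on }D,\qquad\bar w_R=0\text{ for }R\notin\mathcal A,\qquad\bar c\ge\frac{\varepsilon}{2m}.$$

The set $\{x\in Y:x\le0\text{ on }D\}$ has size at most $\rho+m$, and every $\ell_\sigma$ is nonnegative on it. Hence the matrix $(\ell_\sigma(x^{\mathcal A}))$ has rank at most $\rho+m+1$ in the relevant sense.

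Put $\omega_{\mathcal A}=\bar c+\delta>0$, evaluated at $x^{\mathcal A}$. Expanding $\ell_\sigma$ gives
$$\omega_{\mathcal A}M(\mathcal A,\sigma)=\ell_\sigma(x^{\mathcal A})+\sum_{R\in\mathcal A}(\omega_{\mathcal A}-\bar w_R)\,\mathbf 1[\sigma\models R]+\bigl(\gamma\omega_{\mathcal A}-7m|\mathcal R|\delta-\theta\delta\bigr).$$
By (H5), the middle sum is a sum of at most $|\mathcal R|$ nonnegative rank-one matrices. The last term depends only on $\mathcal A$. It is nonnegative because $\gamma\omega_{\mathcal A}\ge\gamma\varepsilon/(2m)=8m|\mathcal R|\delta$. Thus $M$ has rank at most $\rho+m+|\mathcal R|+2$, a contradiction. ∎

## 4. A Sharp Lower Bound for Linear Models

To match the $2^m$ scenarios of $SP$, we need a matrix whose nonnegative rank has exponent almost equal to the number of variables. The following large-alphabet version of unique disjointness has this property. Its proof uses the information method of Bar-Yossef et al. (2004), as adapted to nonnegative rank by Braverman and Moitra (2013) and Braun and Pokutta (2016). We condition on the two players with unequal probabilities in order to keep the full exponent.

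**Lemma 5 (Rank Lemma).** *Let $r\ge2$ be an integer, $q=2^r$ and $\gamma=1/(8r)$. Index rows by tuples $A=(A_1,\dots,A_k)$ of $q/2$-element subsets of $[q]$, and columns by $t\in[q]^k$. Let $\chi=|\{i:t_i\in A_i\}|$. Then $M(A,t)=(\chi-1)^2+\gamma$ satisfies*
$$\log\operatorname{rank}_+M\ge k\,(r-\log r-9).$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every large $m$ and every $\varepsilon\in(0,1]$, there is a DC network of size polynomial in $m$, with a set $D$ of $m$ zones, on which every model $Y$ of linear size at most*
$$2^{\,m-Cm\log\log m/\log m}$$
*satisfies both of the following:*

1. *$W(Y)\le\frac{1+\varepsilon}{m}W(X)$ for some order book with demand bids only in $D$;*
2. *$U(Y)\le\varepsilon$ for some order book with demand bids in $D$ and in one further zone.*

*Proof.* Let $r=\lfloor\log m\rfloor$, $k=\lfloor(m-3)/r\rfloor$ and $n=kr$. Read $\sigma\in\{0,1\}^n$ as a word $t\in[q]^k$. Let $\mathcal R$ consist of all terms "$t_i=\tau$" and, for all ordered pairs $i\ne j$, all terms "$t_i=\tau$ and $t_j=\tau'$". Then $|\mathcal R|\le k^2q^2\le m^4$.

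Given $A$, let $\mathcal A$ contain the terms of the first kind with $\tau\notin A_i$, and those of the second kind with $\tau\in A_i$ and $\tau'\in A_j$. Then
$$\#_{\mathcal A}(\sigma)=(k-\chi)+\chi(\chi-1)=(\chi-1)^2+k-1.$$
These lists are therefore valid for $\theta=k-1$. With $\gamma=1/(8r)$, the matrix of Theorem 1 is that of Lemma 5. Finally, $k(r-\log r-9)=m-O(m\log\log m/\log m)$. ∎

Proposition 1 shows that the ratio in Theorem 2 is sharp, and (B) shows that the exponent is sharp.

All margins and all nonzero bid quantities in the construction are within factors polynomial in $m$ and $1/\varepsilon$ of one another. The remaining lines and directions can also be monitored, with margins above the total offered supply, without affecting any proof.

## 5. Semidefinite Models and Column Generation

### 5.1 Semidefinite Models

We use the following form of Main Theorem 2 of Pelleriti and Pokutta (2026), with their parameters $\Delta=1/3$ and $\eta=1/4$.

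> There are constants $\Lambda\in\mathbb N$ and $\kappa_0>0$ such that, for every large $s$, there are a matrix $E\in\mathbb F_2^{\Lambda s\times3s}$ with three ones per row and a set $\mathcal B$ of right-hand sides with two properties. Every $\beta\in\mathcal B$ has Hamming distance more than $\Lambda s/3$ from the image of $E$. The matrix $(\operatorname{dist}(\beta,E\sigma)-\Lambda s/4)_{\beta,\sigma}$ has psd rank at least $2^{\kappa_0s}$.

This gives a bound in terms of the total number $\nu$ of buses. By Proposition 1, $IBME$ guarantees $1/\nu$ on every order book.

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is $\kappa>0$ with the following property. For every large $\nu$, there is a DC network with at most $\nu$ buses on which every model $Y$ of semidefinite size at most $2^{\kappa\nu}$ has $W(Y)\le\frac{1+\varepsilon}{\nu}W(X)$ for some order book, and $U(Y)\le\varepsilon$ for another.*

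*Proof.* Let $n=3s$. For each row of $E$, put into $\mathcal R$ the eight assignments of its three variables. For $\beta\in\mathcal B$, let $\mathcal A$ contain the assignments that violate their equation in $E\sigma=\beta$. Then $\#_{\mathcal A}(\sigma)=\operatorname{dist}(\beta,E\sigma)$, so $\mathcal A$ is valid for $\theta=\lceil\Lambda s/3\rceil$.

Take $\gamma=1$. For large $s$, the quoted matrix equals $M$ plus a nonnegative constant. Hence $M$ has psd rank at least $2^{\kappa_0s}-1$.

Let $m=\lceil(1-\varepsilon/3)\nu\rceil$. Each term has three literals, so the network has $O(s+\log\nu)$ buses outside $D$. Choose $s=\lfloor\kappa_1\varepsilon\nu\rfloor$, with $\kappa_1$ a small absolute constant. For large $\nu$, there are then at most $\nu$ buses, and $m\ge n+3$. Apply Theorem 1 with $\varepsilon/3$ in place of $\varepsilon$, and use $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

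### 5.2 Algorithms That Adapt to the Order Book

Column generation chooses its exchange patterns after seeing the bids, so Definition 1 does not cover it. It meets the same threshold. Recall that the Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) excludes deciding CNF satisfiability on $n$ variables in time $2^{(1-\eta)n}$ times a polynomial, for any $\eta>0$.

**Theorem 4.** *Fix a rational $\varepsilon\in(0,1]$. Consider a deterministic algorithm that takes a DC network and an order book with $m\ge2$ demand zones, and returns an allocation in $X$ of welfare at least $\frac{1+\varepsilon}{m}W(X)$. It does not run in polynomial time unless $\mathrm P=\mathrm{NP}$. Under SETH, it does not run in time $2^{(1-\eta)m}$ times a polynomial, for any $\eta>0$.*

*Proof.* Given a CNF formula, let $\mathcal A=\mathcal R$ be the list of its negated clauses. Take $\theta=\gamma=1$ and $m=n+3$, and run the algorithm on $B_{\mathcal A}$.

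If the formula is unsatisfiable, then $\mathcal A$ is valid. Hence $W(X)=m$, and the algorithm returns welfare at least $1+\varepsilon$.

If some $\sigma$ satisfies the formula, then (V2) gives $\bar c\le7m|\mathcal R|\delta$. By (V1),
$$W(X)\le1+\tfrac7{16}\varepsilon+\tfrac18\varepsilon<1+\varepsilon.$$
The algorithm therefore decides satisfiability. ∎

## 6. Inner Approximations with Surplus Procurement

Suppose that the operator may procure more supply than the demand it accepts. Real-time activations must still balance. A *surplus model* is a convex set $Y$ with $0\in Y\subseteq X^+$. For such models, the guarantee grows gradually with the size.

The lower bound uses a theorem of Braun and Pokutta (2016), which refines Braverman and Moitra (2013). There is an absolute constant $\kappa_2>0$ with the following property. If a nonnegative matrix indexed by pairs of subsets of $[m]$ equals $1$ on disjoint pairs, and $1-\eta$ on pairs that share exactly one element, then its nonnegative rank is at least $2^{\kappa_2\eta m}$.

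**Theorem 5.** *Let $m\ge2$ and $\alpha\in(0,1]$. Consider order books whose demand bids lie in a given set $D$ of $m$ zones.*

1. *Every network has a surplus model of linear size $O(m\,2^{\alpha m}(|N|+K))$ with $W(Y)\ge\alpha W(X^+)$ on all these books.*
2. *On some DC network with $O(m^2)$ buses, every surplus model with $W(Y)\ge\alpha W(X)$ on all these books has linear size at least $2^{\kappa_2\alpha m/2}-O(m^2)$.*

*Proof.* **Part 1.** Order $D$ cyclically, and let $B_1,\dots,B_m$ be its intervals of length $\lceil\alpha m\rceil$. We share the margins between exchanges, as in the inner approximation theorem of MRP. Let $Y$ consist of the sums $\sum_ix^i$, where $x^i$ belongs to $X^+_{B_i}$ for margins $F^i\ge0$ with $\sum_iF^i\le F$.

The description in (B) is linear in $(x^i,F^i)$, which gives the size bound. Adding the inequalities of Lemma 1 shows that $Y\subseteq X^+$. Also, $Y$ contains each set $X^+_{B_i}$ with the full margins $F$.

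Take an optimal allocation for $X^+$. Keep all its supply, and reject the demand outside $B_i$. The position increases, so by Lemma 1 it lies in $X^+_{B_i}$. On average over $i$, the retained share of the welfare is $\lceil\alpha m\rceil/m\ge\alpha$.

**Part 2.** Take $D=[m]$, a zone $e_{ij}$ for each unordered pair in $D$, and a zone $*$. Define $\xi$ as before, with $L=2m$. Apply Lemma 2 to
$$e_{ij}\le2\xi_i+m^{-2},\qquad e_{ij}\le2\xi_j+m^{-2},\qquad\xi(D)\le1+\sum_{\{i,j\}}e_{ij}.$$

For $A\subseteq D$ and $V\in\mathbb R^A_+$, consider the following order book. Each $j\in A$ bids for $L$ MW at value $V_j/L$. Each $e_{ij}$ with $i,j\in A$ offers 2 MW, and $*$ offers $Lm$ MW.

All this demand can be accepted in $X$. In a scenario $T\subseteq A$ of size $t$, inject 2 at each $e_{ij}$ with $i,j\in T$, and inject $Lt-t(t-1)$ at $*$. These injections are nonnegative and increase with $T$. They are feasible because $t\le1+t(t-1)$. Thus $W(X)=V(A)$.

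Let $Y$ have finite linear size $\rho$ and the stated guarantee. The vectors $\bar\xi\in[0,1]^A$ that $Y$ admits with these quantities form a polytope. It contains a point with $\bar\xi_j\ge\alpha$ for all $j\in A$. Otherwise, a separating hyperplane would give $V\ge0$ with $W(Y)<\alpha V(A)$. Let $x^A\in Y$ be a corresponding position, with $x^\emptyset=0$.

For $x\in X^+$ with $x\le0$ on $D$, a response to $T$ has $e_{ij}\le m^{-2}$ unless $i,j\in T$. Therefore
$$\ell_T(x):=2-\bar\xi(T)+\sum_{\{i,j\}\subseteq T}\bar e_{ij}\ge0.$$
With $\chi=|A\cap T|$, we have
$$2-\alpha\chi+\chi(\chi-1)=\ell_T(x^A)+\sum_{j\in A\cap T}(\bar\xi_j-\alpha)+\sum_{\{i,j\}\subseteq A\cap T}(2-\bar e_{ij}).$$
The right-hand side has nonnegative rank at most $(\rho+m+1)+m+\binom m2$. Half the left-hand side satisfies the quoted theorem with $\eta=\alpha/2$. ∎

On networks of size polynomial in $m$, the best guarantee of polynomial-size linear surplus models thus has order $(\log m)/m$. Even under the relaxed rule, $IBME$ is within a logarithmic factor of the best compact linear model.

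## 7. Conclusions

When procured supply must equal accepted demand, $IBME$ has the best worst-case welfare ratio of any subexponential linear or semidefinite model, up to a factor $1+\varepsilon$. A linear model that improves on it must be nearly as large as the scenario formulation. Allowing surplus procurement replaces this threshold by a gradual trade-off between size and welfare.

These are worst-case statements. Our networks are densely meshed, and their critical lines have very little margin in one direction. They do not conflict with the good performance that MRP observe on European data. They show that a better guarantee must use properties of the grid or of the bids.

We have not determined the constant in the exponent of Theorem 5. We also leave open what happens when the surplus is capped, or when every line has equal margins in both directions.

## A. Proofs Omitted in the Main Text

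**Proof of Lemma 2.** Let $\nu=|N|$. Subtracting its mean from each row of coefficients does not change the constraints on balanced vectors. After a common positive scaling, we may therefore write them as $Cx\le F$, with $C\mathbf 1=0$ and $|C_{kz}|\le1/2$.

For each $k$, add two buses $k^+$ and $k^-$, joined by a line of susceptance 1. Join $k^\pm$ to each zone $z$ with susceptance $(1\pm C_{kz})/\nu$. Join distinct zones $z,z'$ with susceptance
$$\frac{K-\frac23(C^\top C)_{zz'}}{\nu^2}.$$
This lies between $5K/(6\nu^2)$ and $7K/(6\nu^2)$.

Given a balanced vector $x$, assign the phase angles $\varphi=\nu x/(3K)$ to the zones, and $\pm(C\varphi)_k/(3\nu)$ to the buses $k^\pm$. The net outflow at $k^\pm$ is $3\varphi_{k^\pm}\mp(C\varphi)_k/\nu=0$.

The outflows from zone $z$ to the added buses and to the other zones are, respectively,
$$\frac{2K}{\nu}\varphi_z-\frac{2}{3\nu^2}(C^\top C\varphi)_z\qquad\text{and}\qquad\frac K\nu\varphi_z+\frac{2}{3\nu^2}(C^\top C\varphi)_z.$$
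Their sum is $x_z$, so these angles solve the DC power flow equations. The flow from $k^+$ to $k^-$ is $2(Cx)_k/(9K)$. Give this line the margin $2F_k/(9K)$ in that direction. ∎

**Proof of Lemma 5.** Write $H$ for entropy and $I$ for mutual information. Let $M(A,t)=\sum_{l=1}^\rho f_l(A)g_l(t)$ with $f_l,g_l\ge0$.

Draw the pairs $(A_i,t_i)$ independently, each uniformly subject to $t_i\notin A_i$. Their marginals are uniform, $H(t_i\mid A_i)=r-1$, and $I(A_i;t_i)=1$. Given $(A,t)$, let $\Pi=l$ with probability $f_l(A)g_l(t)/(1+\gamma)$.

Independently for each $i$, let $E_i$ reveal $A_i$ with probability $1-1/r$, and $t_i$ otherwise. Given $E=(E_1,\dots,E_k)$, the pairs remain independent. Hence
$$\log\rho\ge I(\Pi;A,t\mid E)\ge\sum_iJ_i,\qquad J_i:=I(\Pi;A_i,t_i\mid E).$$

Fix $i$, and put $Z=(\Pi,E_{-i})$. Since $E_{-i}$ is independent of $(A_i,t_i)$,
$$
\begin{aligned}
J_i&=\Bigl(1-\frac1r\Bigr)I(Z;t_i\mid A_i)+\frac1rI(Z;A_i\mid t_i)\\
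&\ge\Bigl(1-\frac1r\Bigr)\bigl(r-1-H(t_i\mid Z)\bigr)+\frac{I(Z;A_i)-1}{r}.
\end{aligned}\tag{R1}
$$

**Step 1: given $Z$, the symbol $t_i$ is usually one that $A_i$ rarely contains.** Given $E_{-i}=e$, the tuples $A_{-i}$ and $t_{-i}$ are independent. For $z=(l,e)$, a $q/2$-set $S$ and a symbol $\tau$, define
$$f_z(S)=\mathbb E[f_l(S,A_{-i})\mid e],\qquad g_z(\tau)=\mathbb E[g_l(\tau,t_{-i})\mid e].$$
For fixed $e$, the sum $\sum_lf_z(S)g_z(\tau)$ equals $1+\gamma$ if $\tau\notin S$, and $\gamma$ if $\tau\in S$.

Let $a_z$ and $b_z$ be the sums of $f_z(S)g_z(\tau)$ over the pairs with $\tau\notin S$ and with $\tau\in S$, respectively. There are equally many pairs of each kind, say $\Omega$. We have $\Pr[Z=z]=\Pr[e]\,a_z/((1+\gamma)\Omega)$, and so
$$\mathbb E[b_Z/a_Z]\le\gamma/(1+\gamma)\le\gamma.$$

Given $Z=z$, the pair $(A_i,t_i)$ has law $f_z(S)g_z(\tau)\mathbf 1[\tau\notin S]/a_z$. Its marginals are at most $f_z(S)(\sum g_z)/a_z$ and $g_z(\tau)(\sum f_z)/a_z$. Also, $(\sum f_z)(\sum g_z)=a_z+b_z$. With $\phi_z(\tau)=\Pr[\tau\in A_i\mid Z=z]$, it follows that
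$$\mathbb E[\phi_z(t_i)\mid Z=z]\le\min\Bigl\{1,\ \frac{b_z(a_z+b_z)}{a_z^2}\Bigr\}\le\frac{2b_z}{a_z}.$$
Let $V_z=\{\tau:\phi_z(\tau)\le1/4\}$. Markov's inequality gives $\Pr[t_i\notin V_Z]\le8\gamma=1/r$.

**Step 2: entropy bounds.** Let $s=\mathbb E|V_Z|$. Conditioning on whether $t_i\in V_Z$, and using the concavity of the logarithm, gives
$$H(t_i\mid Z)\le1+\tfrac1r\cdot r+\log(1+s).$$

The binary entropy of $1/4$ is below $5/6$. Subadditivity of entropy over the $q$ membership bits of $A_i$ therefore gives $H(A_i\mid Z)\le q-s/6$. Since $\binom q{q/2}\ge2^q/q$, we obtain $I(Z;A_i)\ge s/6-r$.

Substituting in (R1), and using $r\ge2$, yields
$$J_i\ge r-\frac{11}2-\log(1+s)+\frac{s}{6r}.$$
Finally, $\log(1+y)\le y+1/2$ for $y\ge0$, so
$$\log(1+s)\le\log(6r)+\log\Bigl(1+\frac s{6r}\Bigr)\le\log r+\frac72+\frac{s}{6r}.$$
Hence $J_i\ge r-\log r-9$. Summing over $i$ completes the proof. ∎
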